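# When Do $k$-step Policy Gradients Create Local Optima? Sharp Thresholds in Fully Observable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-step policy gradient of DeWeese and Qu samples a deterministic policy and holds it for $k$ steps in order to escape local optima. We ask whether holding can also create them. We study fully observable MDPs with a full-support initial distribution, where every critical point of the ordinary policy gradient is optimal. This property survives whenever $k\le 2$ or the discount factor satisfies $\gamma\le 1/2$, and both thresholds are sharp. For every $k\ge3$, we construct an MDP on which entropic mirror descent, run with exact gradients from the uniform mixture, converges to a local minimum of almost the largest possible cost. For every $\gamma>1/2$, spurious local minima occur at all large $k$. Under a uniform initial distribution, the smallest such examples have $\Theta(\gamma^{-k})$ states. Finally, resampling at geometric times removes all spurious critical points in this setting and keeps the original critical-point guarantee for restricted policy classes.

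## 1 Introduction

In a finite MDP with an unrestricted policy class and a full-support initial distribution, every critical point of the policy gradient objective is globally optimal [1, 3]. Restricted classes lose this property. DeWeese and Qu [4] address the loss by optimizing a distribution over deterministic policies that is resampled once every $k$ steps. For any class and costs bounded by $g_{max}$, they prove that a policy sampled from a critical point is, in expectation, within $8\gamma^k g_{max}/(1-\gamma)$ of the best deterministic policy in the class. They also propose the method for fully observable problems, where in their examples increasing $k$ removes a bad critical point.

This leaves open whether the method can damage a problem that was already easy. If the $1$-step landscape has no suboptimal critical point, can the $k$-step landscape have one? The bound of [4] allows it, since its error term is positive. The classical proof does not exclude it either. That proof chooses a best action at each state separately, whereas a policy held for $k$ steps must serve all starting states at once.

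### 1.1 Contribution

**Two Steps Are Safe:** For $k=2$, every critical point is optimal and an exact gradient dominance inequality holds. Every critical point is also optimal, for all $k$, when $\gamma\le1/2$ (Theorem 5.1).

**Three Steps Can Fail Completely:** For every $k\ge3$ there is an MDP with optimal normalized cost near $0$ and a local minimum with normalized cost near $1$. Entropic mirror descent with the step size of [4] converges to this minimum from the uniform initialization (Theorem 5.2).

**Sharp Thresholds in Discount and Size:** For every $\gamma>1/2$, spurious local minima exist at all sufficiently large $k$. We determine the number of states they require, up to a factor depending only on $\gamma$ (Theorem 5.3 and Corollary 5.4).

**A Repair:** Geometric holding times restore exact gradient dominance and preserve the critical-point bound of [4] (Theorem 5.5).

## 2 Preliminaries

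### 2.1 Markov Decision Process

An MDP has a finite state set $\mathcal S$, finite action sets, transitions $P$, costs $g\in[-g_{max},g_{max}]$, a discount $\gamma\in(0,1)$ and an initial distribution $\mu$. Action sets may depend on the state. Repeating all actions at a state equally often gives a common action set without affecting our results.

Unless stated otherwise, $\Pi_{det}$ contains **all** deterministic stationary policies and $\mu_{min}=\min_s\mu(s)>0$. For $\pi\in\Pi_{det}$, let $T_\pi V=g_\pi+\gamma P_\pi V$, with fixed point $J^\pi$. We use the standard fact that some $\pi^*\in\Pi_{det}$ attains the optimal cost $J^*$ at all states simultaneously [14].

Distributions are row vectors, $J(\mu)$ means $\mu J$, and inequalities between vectors are entrywise. We write $H=1/(1-\gamma)$.

### 2.2 The $k$-step Evaluation

A *correlated policy* [4] is a distribution $w\in\Delta(\Pi_{det})$. At times $0,k,2k,\dots$ the agent draws $\pi\sim w$ independently and follows it for one *window* of $k$ steps. The value and advantage functions satisfy

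$$J^{w,k}=\mathbb E_{\pi\sim w}\big[T_\pi^kJ^{w,k}\big],\qquad A(\cdot,\pi)=T_\pi^kJ^{w,k}-J^{w,k}.\tag{1}$$

Let $d=\mu\,(I-\gamma^k\mathbb E_{\pi\sim w}P_\pi^k)^{-1}$. Then $d\ge\mu$, and $d$ has total mass $1/(1-\gamma^k)$. The objective $J^{w,k}(\mu)$ is smooth on the simplex. Differentiating (1) shows that its derivative in the direction $\delta_\pi-w$ is

$$D_w(\pi)=d\,A(\cdot,\pi),\qquad\text{where}\quad \mathbb E_{\pi\sim w}A(\cdot,\pi)=0.\tag{2}$$

Put $G(w)=\max_\pi(-D_w(\pi))\ge0$. We call $w$ *critical* if $G(w)=0$. This includes all local minima, and it forces $D_w(\pi)=0$ on the support of $w$.

We always have $J^{w,k}\ge J^*$, with equality at $w=\delta_{\pi^*}$. A critical point is *spurious* if $J^{w,k}(\mu)>J^*(\mu)$.

## 3 Related Works

**$k$-step Policy Gradients:** The closest work is [4], which introduced the objective, the gradient formula (2) and the approximate guarantee above. Our results are consistent with its theorems. To our knowledge, earlier work neither proves exact optimality of critical points for $k=2$ nor exhibits a spurious one, for any $k$, under full observability and full support.

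**Gradient Dominance:** Global optimality for $k=1$ rests on the performance difference lemma [7] and closure of the class under policy improvement [1, 3, 11]. Our proofs for $k=2$ and for $\gamma\le1/2$ instead modify the sampled policies at a single extremal state.

**Lookahead and Biased Updates:** Efroni et al. [6] show that soft updates toward a multi-step greedy policy need not improve the value. Koren et al. [8] show that the stationary set of a tree-search policy gradient shrinks as the depth grows. Nota and Thomas [9] show that a common non-gradient update can converge to a worst policy. Here the update is the exact gradient of an objective whose global minimizers are optimal, and the dependence on $k$ is not monotone.

**Temporally Correlated Sampling:** Periodic and Markovian resampling of policy parameters are both used in robotics [10, 13]. Our repair uses the operator behind $\lambda$-policy iteration [2] and $\kappa$-greedy policies [5, 6], and its rollouts are geometric switching policies [12]. The observation that maximizing this operator is itself a discounted MDP is taken from [5, 6].

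## 4 The Clock as a Hidden State

### 4.1 Running Example

Fix $k\ge3$, $p\in(0,1/2)$ and integers $n,M,N_0$. There are two absorbing states, a *goal* and a *pit*. The pit costs $1$ per step and everything else costs $0$. Below, "in $t$ steps" means along a path of intermediate states that have one action each.

There are two *rooms* $r\in\{+1,-1\}$. Room $r$ contains the following states.

- A *chooser* $x_r$ has $n$ actions. Action $i$ leads to the *gate* $y_{r,i}$ in $k-1$ steps.
- A *random chooser* $x_r'$ has one action, which behaves like a uniformly random action at $x_r$.
- Each gate has one *safe* action. It goes to the goal with probability $p/2$, and otherwise to $x_{-r}$ in $k+1$ steps.
- Each gate also has $M$ identical *risky* actions. Each goes directly to the pit with probability $1-p$, and otherwise to $x_r$ in $k+1+r$ steps.

There are also $N_0$ identical *entry* states. From an entry state, a room $r$ is drawn uniformly. After $k-r$ steps the agent is at $x_r$ with probability $p$, and otherwise at $x_r'$. The distribution $\mu$ is uniform on all states. Always taking the safe action is optimal and never enters the pit.

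Define $w^\circ$ as follows, independently in the two rooms. The sampled policy chooses a uniformly random gate and is safe at that gate. At every other gate it takes an independent uniformly random risky action.

### 4.2 Origin of the Trap

A *round* runs from one chooser (ordinary or random) to the next. Its *phase* is its starting time modulo $k$. A safe round changes the room and keeps the phase. A risky round keeps the room $r$ and adds $r$ to the phase.

The chooser and the gate of a round lie in the same window exactly when the phase is $0$. Under $w^\circ$, a round from $x_r$ at phase $0$ is therefore safe. At any other phase the policy is resampled on the way to the gate, and the round is risky with probability $1-1/n$.

Take $n$ large and consider an agent that enters room $r$, necessarily at phase $-r$. If it survives **one** risky round, it reaches phase $0$ and is safe forever. If it takes the safe action, it reaches the room where the phase moves in the opposite direction, and must then survive **$k-1$** risky rounds. For $k=2$ these counts are equal. For $k\ge3$ the risky action is the better one, so the gradient reinforces the mistake.

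## 5 Theoretical Guarantees

### 5.1 Optimal Critical Points

**Theorem 5.1.** *Every critical point of $J^{w,k}(\mu)$ is supported on optimal policies if any one of the following holds:*

1. $k\le2$;
2. $\gamma\le1/2$;
3. $1/\mu_{min}<\gamma^{-k}-1$.

*In case 1, every $w$ satisfies*

$$\|J^{w,k}-J^*\|_\infty\le\frac{G(w)}{\mu_{min}(1-\gamma)(1-\gamma^2)}.\tag{3}$$

Case 3 is elementary. We include it because it turns out to be sharp up to a constant factor.

### 5.2 Mirror Descent Fails for Every $k\ge3$

Entropic mirror descent is the update

$$w_{t+1}(\pi)\propto w_t(\pi)\exp(-\eta D_{w_t}(\pi)).$$

Let $\beta$ be any smoothness constant of the objective in the $\ell_1$ norm. For this mirror map, [4] prescribes $\eta=1/\beta$.

**Theorem 5.2.** *For every $k\ge3$ and $\varepsilon>0$, there are a discount $\gamma<1$, an MDP with costs in $\{0,1\}$ and uniform $\mu$, and a local minimum $w^\circ$ of $J^{w,k}(\mu)$ such that*

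$$J^*(\mu)\le\varepsilon H,\qquad J^{w^\circ,k}(\mu)\ge(1-\varepsilon)H,\qquad \mathbb E_{\pi\sim w^\circ}J^\pi(\mu)\ge(1-\varepsilon)H.$$

*For every constant step size $\eta\in(0,1/\beta]$, entropic mirror descent started from the uniform distribution on $\Pi_{det}$ converges to $w^\circ$.*

No policy costs more than $H$, so the failure is essentially maximal. It also affects the deterministic policy sampled at the end, which is the output proposed in [4]. By Theorem 5.1, the same MDP has no spurious critical point for windows of length $1$ or $2$, or for sufficiently long windows.

### 5.3 Long Windows

The example above has $\gamma^k$ close to $1$. Spurious minima also occur when $\gamma^k$ is arbitrarily small.

**Theorem 5.3.** *For every $\gamma\in(1/2,1)$ there are constants $k_0,C_0$ such that the following holds. For all $k\ge k_0$ and all integers $N\ge C_0\gamma^{-k}$, some $N$-state MDP with costs in $\{0,1\}$ and uniform $\mu$ has a spurious local minimum of $J^{w,k}(\mu)$.*

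Let $N(k,\gamma)$ be the least number of states in an MDP with uniform $\mu$ that has a spurious $k$-step local minimum. Set $N(k,\gamma)=\infty$ if there is no such MDP.

**Corollary 5.4.**

1. *If $k\le2$ or $\gamma\le1/2$, then $N(k,\gamma)=\infty$.*
2. *For fixed $\gamma>1/2$, we have $N(k,\gamma)=\Theta(\gamma^{-k})$ as $k\to\infty$.*
3. *There is a universal $\bar\gamma<1$ such that $N(k,\gamma)<\infty$ for all $\gamma\in[\bar\gamma,1)$ and all $k\ge3$.*

Thus, for fixed $\gamma\ge\bar\gamma$ and large $N$, the windows that can create a local minimum on at most $N$ states with uniform $\mu$ run from $k=3$ to $k=\log_{1/\gamma}N\pm O_\gamma(1)$.

### 5.4 Geometric Resampling

Suppose that after each step the agent keeps its policy with probability $\kappa\in[0,1)$, and otherwise draws a new one from $w$. Let $J^w_\kappa$ be the resulting value, and define $G$ and criticality for this objective as before. Put

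$$\xi=\frac{\gamma(1-\kappa)}{1-\gamma\kappa},\qquad d_\mu^{\pi^*}=(1-\gamma)\,\mu(I-\gamma P_{\pi^*})^{-1}.$$

**Theorem 5.5.** *(a) For the unrestricted class and full-support $\mu$, every $w$ satisfies*

$$J^w_\kappa(\mu)-J^*(\mu)\le\left(\kappa+\frac{1-\kappa}{1-\gamma}\left\|\frac{d^{\pi^*}_\mu}{\mu}\right\|_\infty\right)G(w).\tag{4}$$

*(b) For any restricted class $\Pi_{det}$ and any $\mu$, every critical $w\in\Delta(\Pi_{det})$ satisfies*

$$\mathbb E_{\pi\sim w}J^\pi(\mu)-\min_{\pi\in\Pi_{det}}J^\pi(\mu)\le\frac{8\,\xi\, g_{max}}{1-\gamma}.$$

The choice $\kappa=(1-\gamma^{k-1})/(1-\gamma^k)$ gives $\xi=\gamma^k$, so (b) matches the bound of [4]. It also gives $1/(1-\gamma\kappa)\le k$. Given the value function, the advantage can then be estimated without bias from a rollout of expected length at most $k$, by formula (9) below.

Under either (3) or (4), projected gradient descent approaches the exact optimum at rate $O(1/T)$ (Appendix A.5).

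## 6 Proof Sketch

**Part 1) Optimal critical points.** For $k=2$, take the state-action pair with the smallest one-step advantage $-m$, and insert it into every sampled policy. Two-step advantages average to zero, so the mean one-step advantage at the next state is at most $\gamma m$. The modification therefore gains at least $(1-\gamma^2)m$. For $\gamma\le1/2$, correct the largest mistake $\delta$ in the support. All later mistakes together cost at most $\gamma H\delta\le\delta$.

**Part 2) Every $k\ge3$.** In the running example the objective depends on six probabilities. We find the signs of its partial derivatives and deduce that $w^\circ$ is a local minimum. Mirror descent reduces to four logits. It learns to be safe at the chosen gate about $n$ times faster than it changes the other gates. Once it has learned this, the gradient at the other gates favors the risky actions.

**Part 3) Every $\gamma>1/2$.** A long corridor delivers the agent to a fixed subsystem just before a window ends. After rescaling, the objective converges to a quadratic form as $k$ grows. A counting argument gives this form a strict spurious local minimum as soon as $\gamma H>1$.

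## 7 Future Works / Discussion

Holding a policy for a fixed time makes the agent's behavior depend on a clock that it can influence but cannot observe. This is enough to create local optima in a fully observable problem. Geometric holding times keep the temporal correlation and have no phase to exploit.

We have not determined the critical discount factor for each fixed $k\ge3$. Our results place it in $[1/2,1)$ and show that it tends to $1/2$ as $k\to\infty$. It also remains open which other holding-time distributions are always safe. Theorem 5.1 shows that memorylessness is not necessary. Our examples are worst-case constructions, and we make no claim about how often such traps arise in applications.

## Appendix A Proofs

### A.1 Proof of Theorem 5.1

Write $J=J^{w,k}$ and $e=J-J^*\ge0$. All expectations are over $\pi\sim w$. Define

$$\Delta(s,u)=g(s,u)+\gamma P(s,u)J^*-J^*(s)\ge0,\qquad U_\pi V=\Delta_\pi+\gamma P_\pi V.$$

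Then $A(\cdot,\pi)=U_\pi^ke-e$ and $e=\mathbb E\,U_\pi^ke\ge\mathbb E\,\Delta_\pi$. If $e=0$, every policy in the support has $\Delta_\pi=0$ and is optimal. It therefore suffices to prove that $e=0$ at critical points.

**Case 1: $k\le2$.** Let

$$a(s,u)=g(s,u)+\gamma P(s,u)J-J(s),$$

and let $a(s_0,u_0)=-m$ be its minimum over all pairs. We have

$$0\le e=-(I-\gamma P_{\pi^*})^{-1}a_{\pi^*}\le mH.\tag{5}$$

For each $\pi$, let $\pi'$ agree with $\pi$ except that $\pi'(s_0)=u_0$. Then $a_{\pi'}\le a_\pi$.

Suppose $k=2$, so that $A(\cdot,\pi)=a_\pi+\gamma P_\pi a_\pi$. By (2),

$$\mathbb E\,a_\pi=-\gamma\,\mathbb E[P_\pi a_\pi]\le\gamma m.$$

At $s\ne s_0$ the policies $\pi$ and $\pi'$ take the same action, so $\mathbb EA(s,\pi')\le\mathbb EA(s,\pi)=0$. At $s_0$,

$$\mathbb EA(s_0,\pi')=-m+\gamma P(s_0,u_0)\,\mathbb E\,a_{\pi'}\le-(1-\gamma^2)m.$$

For $k=1$ the same two bounds hold, because $A(\cdot,\pi)=a_\pi$. Since $d\ge\mu$,

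$$G(w)\ge-\mathbb E\,D_w(\pi')\ge\mu_{min}(1-\gamma^2)m.$$

Together with (5), this proves (3).

**Case 2: $\gamma\le1/2$.** Let $w$ be critical. Let $\delta$ be the maximum of $\Delta(s,\pi(s))$ over all states $s$ and all $\pi$ in the support. Then $e\le\delta H$. Suppose $\delta>0$.

Take any maximizing pair $(s,\pi)$, and obtain $\pi'$ by replacing $\pi(s)$ with $\pi^*(s)$. We have $\Delta_{\pi'}(s)=0$, $\Delta_{\pi'}\le\delta$ and $\gamma H\le1$. Hence, for every $j\ge1$,

$$(U_{\pi'}^je)(s)\le\gamma H\delta\le\delta\le(U_\pi^je)(s).\tag{6}$$

The two policies agree away from $s$, so induction on $j$ gives $U_{\pi'}^je\le U_\pi^je$ at all states.

We can choose the pair so that (6) is strict at $j=k$.

- If $\max e<\delta H$, the first inequality in (6) is strict for any maximizing pair.
- Otherwise, choose $s$ with $e(s)=\delta H$. The numbers $(U_\pi^ke)(s)$, for $\pi$ in the support, are at most $\delta H$ and have mean $\delta H$. So they all equal $\delta H$. Each such $(s,\pi)$ is then a maximizing pair, and the last inequality in (6) is strict.

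It follows that $D_w(\pi')<D_w(\pi)=0$, contradicting criticality. Hence $\delta=0$ and $e=0$.

**Case 3.** We have $A(\cdot,\pi^*)=\gamma^kP_{\pi^*}^ke-e$. At a critical point,

$$0\le D_w(\pi^*)\le\Big(\frac{\gamma^k}{1-\gamma^k}-\mu_{min}\Big)\|e\|_\infty.$$

The coefficient is negative by assumption, so $e=0$. ∎

### A.2 Proof of Theorem 5.2

We use the MDP and the mixture $w^\circ$ of Section 4.1. The parameters are chosen in the order $p$, $M$, $n$, and finally $\gamma$ and $N_0$.

**Step 1: Six coordinates.** For $\pi\sim w$, let $\theta_{r,i}=\Pr[\pi(x_r)=i]$ and $z_{r,i}=\Pr[\pi\text{ is safe at }y_{r,i}]$. Define

$$v_r=\Pr[\pi\text{ is risky at }y_{r,\pi(x_r)}],\qquad q_r=\sum_i\theta_{r,i}z_{r,i},\qquad z_r=\frac1n\sum_iz_{r,i}.$$

A gate and the next chooser are at least $k$ steps apart. Decisions in different rounds therefore use independent samples. Given the past, a round is safe with probability

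- $1-v_r$ if it starts at $x_r$ with phase $0$;
- $q_r$ if it starts at $x_r$ with another phase;
- $z_r$ if it starts at $x_r'$.

These rules define a Markov chain on choosers and phases for every $(v,q,z)\in[0,1]^6$. Let $F(v,q,z)$ be its probability of reaching the pit from an entry state. The function $F$ depends only on $k$ and $p$. Every round ends in absorption with probability at least $p/2$, so the linear system defining $F$ is invertible and $F$ is smooth on the cube.

For a given chooser and phase, let $Q_{safe}$ and $Q_{risky}$ be the probabilities of eventually reaching the pit after the two kinds of action. Differentiating the linear system shows that the derivative of $F$ in the safe probability there equals the expected number of visits times $Q_{safe}-Q_{risky}$.

**Step 2: Signs of the derivatives.** Suppose $q=z=0$ and $v$ is arbitrary. The first round is risky, and surviving it leads to phase $0$. So the expected number of phase-$0$ rounds in room $r$ is at least $p/2$. A risky action at phase $0$ is followed, while the agent survives, by $k-1$ further risky rounds. At phase $0$ we thus have $Q_{risky}\ge1-p^k$ and $Q_{safe}\le1-p/2$. Hence

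$$\partial_{v_r}F\ge\frac p2\Big(\frac p2-p^k\Big)>0.$$

Now suppose also that $v=0$. The only round of nonzero phase that is visited is the first. For that round $Q_{risky}=1-p$, while $k\ge3$ gives

$$Q_{safe}=(1-p/2)(1-p^{k-1})\ge(1-p/2)(1+p)(1-p)>1-p.$$

The first round starts at each of $x_r$ and $x'_r$ with positive probability. So $\partial_{q_r}F>0$ and $\partial_{z_r}F>0$ at the origin.

By compactness there are $\rho\in(0,1/2)$ and $0<c<C$, depending only on $k$ and $p$, such that:

- **(F1)** all first partial derivatives have absolute value less than $C$ on $[0,1]^6$;
- **(F2)** both partial derivatives in $v$ exceed $c$ on $\Omega=[0,1]^2\times[0,\rho]^4$;
- **(F3)** all six partial derivatives exceed $c$ on $\Omega_0=[0,\rho]^6$.

Choose integers $M$ and $n$ with

$$M\ge\frac6\rho,\qquad n\ge\max\Big\{\frac2\rho,\ \frac{6C}c,\ 2C\Lambda\Big\},\qquad\text{where }\ \Lambda=\frac{2\log(M/\rho)+1}{c}.$$

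**Step 3: Discounting and uniform $\mu$.** We have $(1-\gamma)J^{w,k}(s)=\mathbb E_s\gamma^\tau$, where $\tau$ is the hitting time of the pit. Group together the $n$ starting states that lie at a given distance before the gates of room $r$, including distance zero. Their average value depends on the first gate decision only through $z_r$. From any other starting state, the chain of Step 1 applies directly. Hence

$$(1-\gamma)J^{w,k}(\mu)=\widetilde F(v,q,z)$$

for a function $\widetilde F$ on the cube.

Each contribution to $\widetilde F$ solves a linear system whose coefficients are polynomial in $(v,q,z,\gamma)$ and whose transition matrix has row sums at most $1-p/2$. It is therefore smooth up to and including $\gamma=1$. The number of non-entry states does not depend on $N_0$. So $\widetilde F\to F$ in $C^1([0,1]^6)$ as $\gamma\to1$ and $N_0\to\infty$. Choose $\gamma$ and $N_0$ so that (F1)–(F3) hold for $\widetilde F$.

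**Step 4: $w^\circ$ is a local minimum.** Its coordinates are $v_r=0$ and $q_r=z_r=1/n$. For $w$ near $w^\circ$, the coordinates lie in $\Omega_0$ and $\theta_{r,i}\le2/n$.

Let $v_{r,i}$ be the probability that $\pi$ chooses gate $i$ in room $r$ and is risky there. Then $\sum_iv_{r,i}=v_r$ and $z_{r,i}\ge\theta_{r,i}-v_{r,i}$. Let $o_r$ be the expected number of safe gates in room $r$ other than the chosen one. We obtain

$$q_r-\frac1n\ge\sum_i\Big(\theta_{r,i}-\frac1n\Big)^2-\frac{2v_r}n,\qquad z_r-\frac1n=\frac{o_r-v_r}n.$$

The mean value theorem on $\Omega_0$, with (F1) and (F3), gives

$$(1-\gamma)\big(J^{w,k}(\mu)-J^{w^\circ,k}(\mu)\big)\ge\sum_r\Big[\Big(c-\frac{3C}n\Big)v_r+c\sum_i\Big(\theta_{r,i}-\frac1n\Big)^2+\frac{c\,o_r}n\Big]\ge0.\tag{7}$$

So $w^\circ$ is a local minimum. The cost increases strictly unless all six coordinates are unchanged.

**Step 5: The step size.** Starting from $w^\circ$, move a small mass $t$ from gate $2$ to gate $1$ in one room, keeping the conditional law given the chosen gate. This traces a line through $w^\circ$, with $\ell_1$ displacement $2|t|$.

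The derivative along this line vanishes at $t=0$, and by (7) the objective increases by at least $2cHt^2$. Smoothness bounds the increase by $2\beta t^2$. Hence $\beta\ge cH$, and the normalized step $h=\eta H$ satisfies $h\le1/c$.

**Step 6: The dynamics.** Let $I_r(\pi)$ indicate that $\pi$ is safe at its chosen gate in room $r$. Let $O_r(\pi)$ count its other safe gates in that room. Consider the distributions

$$w(\pi)\propto\prod_r\exp\big((\alpha_r+\log M)I_r(\pi)+(\lambda_r+\log M)O_r(\pi)\big).$$

Under such a distribution the rooms are independent and the chosen gate is uniform. Given that choice, the gates are independent. The chosen gate is safe with probability $\sigma(\alpha_r)$ and each other gate with probability $\sigma(\lambda_r)$, where $\sigma(x)=1/(1+\exp(-x))$. Thus

$$v_r=1-\sigma(\alpha_r),\qquad q_r=z_r\le\frac1n+\sigma(\lambda_r).$$

The uniform distribution corresponds to $\alpha_r=\lambda_r=-\log M$.

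At these distributions, the derivatives of $v_r$, $q_r$ and $z_r$ with respect to $w(\pi)$ are

$$1-I_r,\qquad z_r+\frac{I_r+O_r}n,\qquad\frac{I_r+O_r}n.$$

Terms independent of $\pi$ disappear on normalization. So mirror descent stays in this family and acts by

$$\alpha_r\leftarrow\alpha_r+h\,(\partial_{v_r}\widetilde F-\psi_r),\qquad\lambda_r\leftarrow\lambda_r-h\psi_r,\qquad\psi_r=\frac{\partial_{q_r}\widetilde F+\partial_{z_r}\widetilde F}n.$$

By (F1), $|\psi_r|\le2C/n\le c/2$.

Let $t_0=\lceil2\log(M/\rho)/(hc)\rceil$. Since $h\le1/c$, we have $ht_0\le\Lambda$. During the first $t_0$ steps, each $\lambda_r$ moves by at most $2C\Lambda/n\le1$. So $\sigma(\lambda_r)\le3/M\le\rho/2$, and the coordinates remain in $\Omega$. By (F2), each $\alpha_r$ rises by at least $hc/2$ per step. At time $t_0$ we therefore have $\alpha_r\ge\log(1/\rho)$, and the coordinates lie in $\Omega_0$.

From then on, (F3) shows that each step raises $\alpha_r$ by at least $hc/2$ and lowers $\lambda_r$ by at least $2hc/n$. These moves preserve the bounds $v_r\le\rho$ and $\sigma(\lambda_r)\le\rho/2$, so the coordinates stay in $\Omega_0$. Hence $\alpha_r\to\infty$ and $\lambda_r\to-\infty$, which means $w_t\to w^\circ$.

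**Step 7: The costs.** Only the pit has positive optimal cost, so $J^*(\mu)=H/|\mathcal S|$.

Start from an entry state under $w^\circ$. With probability $(1-p)(1-1/n)(1-p)$, the agent reaches a random chooser, takes a risky action and enters the pit by time $2k+1$. This holds whether the policy is resampled every $k$ steps or sampled only once. Both costs in the theorem are therefore at least

$$\frac{N_0}{|\mathcal S|}\,\gamma^{2k+1}(1-p)^2\Big(1-\frac1n\Big)H.$$

Take $p$ small, then $n$ large, then $\gamma$ close to $1$ and $N_0$ large. This gives the stated bounds. ∎

### A.3 Proof of Theorem 5.3

Fix $\gamma>1/2$. Put $\epsilon=(\gamma H-1)/2>0$ and $b=\gamma+\epsilon\gamma^2$. The integer $n\ge3$ will be large and depend only on $\gamma$.

**Step 1: The core.** The core states are $L_1,\dots,L_n$ and $R_1,\dots,R_n$. At $L_j$ the agent may stay or move to any $R_l$ with $l\ne j$. At $R_j$ it may stay or move to any $L_l$ with $l\ne j$. An action costs $1$ if the next state is an $R$-state and $0$ otherwise. Thus $J^*=0$.

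Let $\ell$ be the uniform distribution on the $L$-states. Define

$$B(\pi,\pi')=\ell\big(T_\pi J^{\pi'}+\epsilon\,T_\pi^2J^{\pi'}\big).$$

Extend $B$ bilinearly and let $f(w)=B(w,w)$.

Let $\pi_i$ stay at $L_i$ and at $R_i$, move from every other $L$-state to $R_i$, and move from every other $R$-state to $L_i$. For $j\ne i$,

$$J^{\pi_i}(L_i)=J^{\pi_i}(R_j)=0,\qquad J^{\pi_i}(L_j)=J^{\pi_i}(R_i)=H.$$

Let $\bar w$ be uniform on $\pi_1,\dots,\pi_n$. We show that $\bar w$ is a strict local minimum of $f$ on the whole simplex.

**Step 2: The first-order condition.** The function $\bar J=\frac1n\sum_iJ^{\pi_i}$ equals $H(1-1/n)$ on $L$-states and $H/n$ on $R$-states. With continuation $\bar J$, a step into an $L$-state or an $R$-state has value

$$Q_L=\gamma H(1-1/n)\qquad\text{or}\qquad Q_R=1+\gamma H/n,$$

respectively. The difference $\zeta=Q_L-Q_R$ tends to $2\epsilon$ as $n\to\infty$.

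The partial derivative of $f$ at $\bar w$ in the coordinate $\pi$ is $\Phi(\pi)=B(\pi,\bar w)+B(\bar w,\pi)$. One or two steps of $\pi_i$ take $\ell$ to $\frac1n\delta_{L_i}+(1-\frac1n)\delta_{R_i}$. Put $b'=b(1-1/n)$. Up to a constant independent of $\pi$,

$$n\Phi(\pi)=\sum_j\Big[T_\pi\bar J+\epsilon T_\pi^2\bar J+\frac bnJ^\pi\Big](L_j)+b'\sum_jJ^\pi(R_j).$$

The contribution of each state is as follows.

| Behavior of $\pi$ | Set of such states | Contribution |
|---|---|---|
| $L_j$ moves to an $R$-state that stays | | $Q_R+\epsilon(1+\gamma Q_R)+bH/n$ |
| $L_j$ stays | $X$ | $Q_L+\epsilon\gamma Q_L$ |
| $L_j$ moves to an $R$-state that moves | $Z$ | at least $Q_R+\epsilon(1+\gamma Q_L)$ |
| $R_j$ moves to an $L$-state that stays | | $0$ |
| $R_j$ stays | $W$ | $b'H$ |
| $R_j$ moves to an $L$-state that moves | $Y$ | at least $b'\gamma$ |

Subtract the first row from the contribution of every $L$-state. For a constant $K$ independent of $\pi$, we obtain

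$$n\Phi(\pi)-K\ge c_1|X|+c_2|Z|+b'H|W|+b'\gamma|Y|,\tag{8}$$

where

$$c_1=\zeta+\epsilon(\gamma\zeta-1)-\frac{bH}n,\qquad c_2=\epsilon\gamma\zeta-\frac{bH}n.$$

As $n\to\infty$, these tend to $\epsilon+2\gamma\epsilon^2>0$ and $2\gamma\epsilon^2>0$. Fix $n$ so large that $c_1,c_2>0$ and

$$n\min\{c_1,c_2,b'\gamma\}>c_1+b'H.$$

Each $\pi_i$ has $n\Phi(\pi_i)-K=c_1+b'H$. Every other policy has a strictly larger value, as we now check.

- If $X=\emptyset$, every $R$-state lies in $W\cup Y$. The right side of (8) is then at least $nb'\gamma$.
- If $W=\emptyset$, every $L$-state lies in $X\cup Z$. The right side is then at least $n\min\{c_1,c_2\}$.
- Otherwise the right side is at least $c_1+b'H$. Equality requires $X=\{L_i\}$ for some $i$, $|W|=1$ and $Y=Z=\emptyset$. The state $R_i$ cannot move to $L_i$ and is not in $Y$, so it stays. Thus $W=\{R_i\}$, and $Y=Z=\emptyset$ forces $\pi=\pi_i$.

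So $\Phi$ is minimized exactly at $\pi_1,\dots,\pi_n$.

**Step 3: The second-order condition.** The values of $J^{\pi_l}$ give

$$B(\pi_i,\pi_l)=\text{const}+bH(1-2/n)\,\mathbf 1[i=l].$$

Let $w=\bar w+y$ have mass $m$ outside $\{\pi_1,\dots,\pi_n\}$. Write $y=y_0+y_1$, where $y_0$ is supported on this set and sums to zero, and $\|y_1\|_1=2m$. By Step 2, for some $c_3>0$,

$$f(w)-f(\bar w)=\langle\Phi,y\rangle+B(y,y)\ge c_3m+bH(1-2/n)\|y_0\|_2^2-O(m\|y\|_1).$$

This is positive for all sufficiently small $y\ne0$.

Choose a small closed ball $\mathcal B$ about $\bar w$ in the simplex, on which $w(\pi_1)>0$. By compactness, there is $\omega>0$ such that $f\ge f(\bar w)+3\omega$ on its bounding sphere. Both $\mathcal B$ and $\omega$ depend only on $\gamma$.

**Step 4: Realizing $f$.** Let $k\ge4$. Add a corridor $s_{k-2}\to\dots\to s_1$, where $s_1$ leads to a state drawn from $\ell$. Add $N_0=N-2n-(k-2)$ entry states. Each leads to $s_{k-2}$ with probability $p=1/(1+\epsilon\gamma)$, and otherwise to $s_{k-3}$. All new states have one action and zero cost, so the policy simplex is unchanged.

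From an entry state, the agent reaches the core with one or two steps left in its first window. Since $1-p=\epsilon\gamma p$,

$$J^{w,k}(\text{entry})=p\gamma^{k-1}\,\mathbb E_{\pi\sim w}\,\ell\big(T_\pi J^{w,k}+\epsilon T_\pi^2J^{w,k}\big).$$

The evaluations $J^{w,k}$ and $\mathbb E_{\pi'\sim w}J^{\pi'}$ agree on the first $k$ steps, so they differ by at most $\gamma^kH$. Core states have value at most $H$, and $s_t$ has value at most $\gamma^tH$. For uniform $\mu$ and every $w$, it follows that

$$\left|\frac{N}{N_0\,p\gamma^{k-1}}J^{w,k}(\mu)-f(w)\right|\le(1+\epsilon)H\gamma^k+\frac{2nH+H^2}{N_0\,p\gamma^{k-1}}.$$

The sequence $k\gamma^k$ is bounded. So for large $C_0$, the condition $N\ge C_0\gamma^{-k}$ implies $N_0\ge N/2$. For large $k_0$ and $C_0$, the right side is then at most $\omega$.

Consequently, the minimum of $J^{w,k}(\mu)$ over $\mathcal B$ is not attained on the bounding sphere. Any minimizer over $\mathcal B$ is thus a local minimum on the simplex. It puts positive weight on $\pi_1$, so its cost is positive, whereas $J^*=0$. ∎

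### A.4 Proof of Corollary 5.4

Part 1 and the lower bound $N(k,\gamma)\ge\gamma^{-k}-1$ follow from Theorem 5.1. Theorem 5.3 gives the matching upper bound in part 2.

For part 3, an example at discount $\gamma$ yields one at any $\gamma'\in(\gamma,1)$. Add a zero-cost absorbing state, and redirect every transition to it with probability $1-\gamma/\gamma'$. The values at the old states are unchanged, so the objective under uniform $\mu$ is multiplied by a positive constant.

Apply Theorem 5.3 at $\gamma=3/4$, and apply Theorem 5.2 to the finitely many $k$ with $3\le k<k_0$. Let $\bar\gamma$ be the largest discount used. ∎

### A.5 Proof of Theorem 5.5

Write $J=J^w_\kappa$ and $a_\pi=T_\pi J-J$. The value $V_\pi$ of following $\pi$ until the next resampling, with continuation $J$, solves

$$V_\pi=g_\pi+\gamma P_\pi\big(\kappa V_\pi+(1-\kappa)J\big).$$

Hence the advantage is

$$A(\cdot,\pi)=V_\pi-J=(I-\gamma\kappa P_\pi)^{-1}a_\pi=(I-M_\pi)(J^\pi-J),\tag{9}$$

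where $M_\pi=\gamma(1-\kappa)(I-\gamma\kappa P_\pi)^{-1}P_\pi$. This matrix is nonnegative with row sums $\xi$. Since $J=\mathbb E_{\pi\sim w}V_\pi$, formula (2) holds with $d=\mu(I-\mathbb EM_\pi)^{-1}\ge\mu$.

**(a)** By (9), $A(\cdot,\pi)$ is the value of $\pi$ in the MDP with costs $a$ and discount $\gamma\kappa$. That MDP has an optimal policy $\hat\pi$, so $A(\cdot,\hat\pi)\le A(\cdot,\pi)$ for every $\pi$. Averaging over $\pi\sim w$ gives $A(\cdot,\hat\pi)\le0$. Therefore $G(w)\ge-\mu A(\cdot,\hat\pi)$.

We also have $(I-M_\pi)^{-1}=\kappa I+(1-\kappa)(I-\gamma P_\pi)^{-1}$. Put $\nu=\kappa\mu+(1-\kappa)H\,d_\mu^{\pi^*}$. Then (9) gives

$$J(\mu)-J^*(\mu)=-\nu A(\cdot,\pi^*)\le-\nu A(\cdot,\hat\pi)\le\|\nu/\mu\|_\infty\,G(w).$$

This is (4).

**(b)** We adapt the argument of [4]. Let $\pi^\dagger$ minimize $J^\pi(\mu)$ over the class. Put $e=J-J^{\pi^\dagger}$ and $R=2g_{max}H$, so that $\|e\|_\infty\le R$.

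The probability vector $\hat d=(1-\xi)d$ dominates $(1-\xi)\mu$, so $\|\hat d-\mu\|_1\le2\xi$. Criticality and (9) give $\hat de\le\hat dM_{\pi^\dagger}e\le\xi R$. Hence $\mu e\le3\xi R$.

Averaging (9) over $\pi\sim w$ gives

$$\mathbb EJ^\pi-J=\mathbb E[M_\pi(J^\pi-J)]\le\xi R.$$

The total gap is at most $4\xi R=8\xi g_{max}H$. ∎

**Convergence rate.** The following argument is standard; compare [15]. Suppose the objective is $\beta$-smooth in the Euclidean norm and its optimality gap is at most $C\,G(w)$, as in (3) or (4). Let $h_t$ be the gap after $t$ projected gradient steps of size $1/\beta$.

Each step minimizes the quadratic upper model over the simplex, whose squared diameter is at most $2$. Comparing with a step of fraction $\tau\in[0,1]$ toward the vertex attaining $G(w_t)$ gives

$$h_{t+1}\le h_t-\tau h_t/C+\beta\tau^2.$$

Taking $\tau=\min\{1,h_t/(2\beta C)\}$ yields

$$h_{t+1}\le h_t-\min\Big\{\frac{h_t}{2C},\ \frac{h_t^2}{4\beta C^2}\Big\},$$

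and therefore $h_T=O(1/T)$.
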